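# Cosparse Recovery in the Spike–Walsh Frame: $\ell_q$-analysis Optimization Beats Every Polynomial-Size Semidefinite Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether nonconvex $\ell_q$-analysis minimization can need far fewer Gaussian samples than every convex regularizer of moderate size. We answer yes for the tight frame formed by the spikes and the Walsh functions in $\mathbb R^d$, $d=4^u$, at analysis sparsity $2\sqrt d$. The global $\ell_q$-analysis minimizer is stable with $O(\log^2 d)$ samples for fixed $q<2/3$, and with $d^{3/2-1/q+o(1)}$ samples for $2/3\le q<1$. In contrast, a regularizer that is chosen independently of the data and has a semidefinite representation of size $s$ needs at least $\sqrt d\,\exp(-C\sqrt{\log (sd)})$ samples, even without noise. For polynomial size this is $d^{1/2-o(1)}$, which $\ell_1$-analysis already attains. The lower bound uses no complexity assumption. Its main tool is an approximation theorem for positive semidefinite matrix-valued functions on the hypercube.

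## 1. Introduction

Many estimation problems in signal processing and statistics start from linear observations
$$y=X\beta^*+w,\qquad \|w\|_2\le\epsilon ,$$
where $X\in\mathbb R^{m\times d}$ has few rows. In the cosparse model, $D\beta^*$ has at most $k$ nonzero entries for a known operator $D\in\mathbb R^{n\times d}$. The $\ell_q$-analysis estimator, for $0<q\le1$, solves
$$\min_\beta \|D\beta\|_q^q\quad\text{s.t.}\quad \|y-X\beta\|_2\le\epsilon. \tag{1}$$

Zhang, Qian, Gong and Zhou [28] argued that $q<1$ lowers the sample complexity and widens the range of recoverable cosparsity. For a tight frame and fixed $q$, their saving is a constant factor, and it is measured against one competitor, $q=1$. One could replace that competitor by a better convex program
$$\min_\beta f(\beta)\quad\text{s.t.}\quad X\beta=y, \tag{2}$$
using another analysis operator, a larger dictionary, group norms, or a semidefinite lift. We show that the advantage of (1) can survive all these choices, and that it can be very large.

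Throughout, $X$ is Gaussian and $D$ is the spike–Walsh frame. Our contributions are the following.

- We bound the sample complexity of the global minimizer of (1) for every $q$. At $k=2\sqrt d$ it is of order $\log^2d$ for $q<2/3$, and $d^{3/2-1/q}$ up to logarithms for $q\ge2/3$.
- We prove that every data-independent $f$ of semidefinite size $\exp(o(\log^2d))$ needs $d^{1/2-o(1)}$ samples at the same sparsity. The size restriction is sharp, since a linear program of size $\exp(O(\log^2 d))$ needs only $O(\log^2d)$ samples.
- We derive this from a general criterion. It turns a bound on the low-degree moments of a signal ensemble into a lower bound for all semidefinite regularizers of a given size.

We give no efficient algorithm for (1). The lower bound does not cover regularizers that depend on $X$ or $y$, such as those produced by iterative reweighting.

### 1.1 Related Work

Candès et al. [4] and Nam et al. [21] developed the recovery theory for $\ell_1$-analysis. Aldroubi et al. [1] treated $q<1$. Lin and Li [19] and Zhang et al. [28] extended the restricted $q$-isometry method of Chartrand and Staneva [9] to frames. The general sample bounds in these papers are at least proportional to $k$. Genzel et al. [12] showed that $k$ alone does not predict the performance of $\ell_1$-analysis. Giryes et al. [13] showed that the dimension of the cosparse subspaces does not suffice for stability.

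Chandrasekaran et al. [8] and Amelunxen et al. [2] reduced the analysis of (2) to the size of a descent cone. Chandrasekaran and Jordan [7] studied how this size grows along specific hierarchies of relaxations. Lower bounds are known for combinations of prescribed norms [24] and for the preconditioned lasso [16]. Celentano and Montanari [6] found gaps between convex penalties and Bayes-optimal message passing in the proportional regime. Traonmilin et al. [26] posed the problem of choosing the best convex regularizer for a model.

The closest techniques come from extended formulations [14, 27]. Lee, Raghavendra and Steurer [18] proved worst-case lower bounds on semidefinite size. They used quantum entropy to replace matrix factors by low-degree squares, and then lowered the degree by random restriction. We follow this plan. Our new step is to subtract squares repeatedly while keeping the remainder positive semidefinite, which makes the error exponentially small.

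For linear programs, see Kothari et al. [17] and, for random instances, Brown-Cohen and Raghavendra [3]. Our moment condition comes from the low-degree method; see Hopkins et al. [15]. We know of no earlier result that separates $\ell_q$-analysis from all polynomial-size semidefinite regularizers on a model that larger convex programs do recover.

## 2. Notation and Preliminaries

The letters $C,c$ denote positive absolute constants, and $C_q,c_q$ may depend on $q$. The matrix $X$ has independent $N(0,1)$ entries, and $g$ is a standard Gaussian vector. We write $\sigma_k(z)_q$ for the error of best $k$-term approximation of $z$ in $\ell_q$.

Let $d=4^u$ with $u\ge1$, and index coordinates by $\mathbb F_2^{2u}$. Put
$$H_{ij}=\frac{(-1)^{i\cdot j}}{\sqrt d},\qquad D=\frac1{\sqrt2}\begin{pmatrix}\mathrm{Id}\\ H\end{pmatrix}.$$
Then $D^TD=\mathrm{Id}$, so $D$ has condition number one. The uncertainty principle [10, 20] gives $\|D\beta\|_0\ge2\sqrt d$ for $\beta\ne0$. Equality holds exactly for the multiples of a character restricted to a coset of a $u$-dimensional subspace [20].

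A *comb* is the indicator $1_S$ of a $u$-dimensional subspace $S$. Since $H1_S=1_{S^\perp}$, every comb has $\|D1_S\|_0=2\sqrt d$. The number $M$ of combs lies between $2^{u^2}$ and $4\cdot2^{u^2}$. Distinct combs have inner product at most $\sqrt d/2$.

A function $F$ on $\{\pm1\}^d$, with vector or matrix values, is identified with its multilinear extension $F(x)=\sum_\alpha \hat F_\alpha x^\alpha$. Its homogeneous parts are $F^{=j}$, and its truncations are $F^{\le j}$ and $F^{>j}$. The norms $\|F\|_{L^2}$ and $\|F\|_{L^4}$ use the uniform measure and the Euclidean or Frobenius norm.

The noise operator is $T_\rho F(x)=F(\rho x)$, and $P_\tau=T_{e^{-\tau}}$. For $0\le\rho\le1$, $T_\rho$ is an average of values of $F$. It therefore preserves positive semidefiniteness and contracts $L^2$.

We use three known facts.

**(F1)** (Gordon; see [8].) For a set $U$ of unit vectors, let $\omega(U)=\mathbb E\sup_{h\in U}\langle g,h\rangle$. With probability at least $1-e^{-\tau^2/2}$,
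$$\inf_{h\in U}\|Xh\|_2\ge\sqrt{m-1}-\omega(U)-\tau .$$

**(F2)** ([2, Theorem 7.1].) For a convex cone $\mathcal C$, let $\Pi$ be the projection onto its closure, and let $\delta(\mathcal C)=\mathbb E\|\Pi g\|_2^2$. If $m\le\delta(\mathcal C)/2$, then
$$\mathbb P\big(\mathcal C\cap \mathrm{Null}(X)=\{0\}\big)\le4e^{-\delta(\mathcal C)/48}.$$

**(F3)** (Bonami; see [22].) We have $\|T_{1/\sqrt3}F\|_{L^4}\le\|F\|_{L^2}$. In particular, $\|F^{=j}\|_{L^4}\le3^{j/2}\|F^{=j}\|_{L^2}$. The vector-valued case follows from the scalar case by Minkowski's inequality.

## 3. Main Results

We first specify the convex competitors.

**Definition 1.** A set $K$ has *semidefinite size at most $s$* if
$$K=\{z:\ \text{there is } v \text{ with }(z,v)\in\mathcal L\text{ and }\mathcal M(z,v)\succeq0\},$$
where $\mathcal L$ is an affine subspace and $\mathcal M$ is an affine map into the symmetric $s\times s$ matrices. A function $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ has size at most $s$ if its epigraph does.

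There is no restriction on the coefficients or on the number of auxiliary variables. Polynomial size covers generalized lasso penalties with polynomially many rows and synthesis norms with polynomially many atoms. It also covers group norms, nuclear and operator norms, and sum-of-squares relaxations of bounded degree. The class is closed under polynomially many sums, maxima and infimal convolutions.

For $2\sqrt d\le k\le2d$, set $\vartheta=k\log d/d$ and
$$m_q(k)=\begin{cases}d\,\vartheta^2,&0<q<2/3,\\ d\,\vartheta^2\log^2d,&q=2/3,\\ d\,\vartheta^{2/q-1},&2/3<q\le1.\end{cases}$$

**Theorem 1.** *Let $0<q\le 1$, $2\sqrt d\le k\le 2d$ and $m\ge C_q\,m_q(k)$. With probability at least $1-e^{-m/32}$, the following holds for all $\beta^*\in\mathbb R^d$, all $\epsilon\ge0$ and all $\|w\|_2\le\epsilon$. Every global minimizer $\hat\beta$ of (1) satisfies*
$$\|\hat\beta-\beta^*\|_2\le\max\left\{\frac{4\epsilon}{\sqrt m},\ \frac{\sigma_k(D\beta^*)_q}{k^{1/q-1/2}}\right\}.$$

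**Theorem 2.** *Let $f$ be a fixed function of semidefinite size at most $s$, and let $m\ge1$. Let $\beta^*$ be a uniformly random comb, independent of $X$, and put $y=X\beta^*$. Then*
$$\mathbb P\big(\beta^*\text{ is the unique minimizer of (2)}\big)\le\frac m{\sqrt d}\,\exp\!\big(C\sqrt{\log(sd)}\big).$$

Theorem 1 is uniform over signals and allows noise. Theorem 2 says that a small convex program fails on a typical comb without noise. The function $f$ may be designed with full knowledge of $D$ and of the distribution of $\beta^*$. Together the theorems give the following comparison.

**Corollary 1.** *Let $k=2\sqrt d$, fix $q$, and let $d\to\infty$.*

1. *The global minimizer of (1) is stable with $O(\log^2d)$ samples if $q<2/3$. If $2/3\le q\le1$, it is stable with $d^{3/2-1/q+o(1)}$ samples.*
2. *A data-independent regularizer of size $\exp(o(\log^2d))$ needs $m\ge d^{1/2-o(1)}$ to recover a random comb with probability $1/2$.*

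Thus $\ell_1$-analysis is optimal among these regularizers up to a factor $d^{o(1)}$. Every fixed $q<1$ improves on all of them by a power of $d$.

## 4. Gains from Nonconvexity

### 4.1 Sample Complexity

Few vectors can be nearly sparse in both bases at once. We quantify this by applying Maurey's sampling method [5, 25] separately at each scale.

**Lemma 1.** *Let $U=\{h:\|h\|_2=1,\ \|Dh\|_q^q\le4k^{1-q/2}\}$. Then $\omega(U)^2\le C_q\,m_q(k)$.*

*Proof.* If $\vartheta\ge1$, use $\omega(U)^2\le d$. Assume $\vartheta<1$, and put $a=q/(2-q)$.

Let $U'\subset U$ have diameter at most $r\le2$. A difference $v$ of two points of $U'$ satisfies $\|Dv\|_q^q\le8k^{1-q/2}$ and $\|Dv\|_2\le r$. Hölder's inequality gives
$$\|Dv\|_1\le(\|Dv\|_q^q)^{\frac1{2-q}}(\|Dv\|_2^2)^{\frac{1-q}{2-q}}\le8\sqrt k\,r^{1-a}.$$
Hence $\|v\|_1$ and $\|Hv\|_1$ are at most $B:=12\sqrt k\,r^{1-a}$.

It follows that $v=H(Hv)$ is a convex combination of $0$ and the columns of $\pm BH$. These $2d+1$ vectors have entries bounded by $B/\sqrt d$. Sample $J$ of them according to the weights of the combination. By Hoeffding's inequality and a union bound, some sample mean is within
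$$\tau=B\sqrt{2\log(4d)/(Jd)}$$
of $v$ in $\ell_\infty$.

Fix $h_0\in U'$, and group the points $h\in U'$ by the sample mean chosen for $h-h_0$. There are at most $(2d+1)^J$ groups. Two points in the same group satisfy
$$\|h-h'\|_2^2\le\|h-h'\|_1\|h-h'\|_\infty\le2B\tau .$$
This is at most $r^2/4$ for $J=\lceil128B^4\log(4d)/(dr^4)\rceil$. So $U'$ splits into at most $\exp(Cd\vartheta^2r^{-4a})$ sets of diameter at most $r/2$.

Iterating gives nested partitions of $U$ with diameters at most $r_j=2^{1-j}$. Put $e_j=Cd\vartheta^2r_j^{-4a}$, and choose one point in each cell. The increments from level $j$ to level $j+1$ have length at most $r_j$ and take at most $\exp(e_0+\dots+e_j)$ values. For every $j_0$, chaining therefore gives
$$\omega(U)\le\sum_{j<j_0}r_j\sqrt{2(e_0+\dots+e_j)}+r_{j_0}\sqrt d\le C\sqrt d\Big(\vartheta\sum_{j<j_0}r_j^{1-2a}+r_{j_0}\Big).$$

If $q<2/3$, then $a<1/2$, and we let $j_0\to\infty$. Otherwise take the first $j_0$ with $r_{j_0}\le\vartheta^{1/(2a)}$. For $q=2/3$, the sum has $O(\log d)$ terms, each equal to one. For $q>2/3$, it is at most $C_q\vartheta^{(1-2a)/(2a)}$. Since $1/a=2/q-1$, the lemma follows. ∎

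*Proof of Theorem 1.* By Lemma 1 and (F1) with $\tau=\sqrt m/4$, we have $\|Xh\|_2\ge\sqrt m/2$ on $U$ with the stated probability.

Put $h=\hat\beta-\beta^*$ and $\sigma=\sigma_k(D\beta^*)_q$. Let $I$ index the $k$ largest entries of $D\beta^*$. Minimality and the triangle inequality for $\|\cdot\|_q^q$ give
$$\|(Dh)_{I^c}\|_q^q\le\|(Dh)_I\|_q^q+2\sigma^q.$$
By Hölder's inequality,
$$\|Dh\|_q^q\le2k^{1-q/2}\|h\|_2^q+2\sigma^q.$$
If $\|h\|_2>\sigma/k^{1/q-1/2}$, then $h/\|h\|_2\in U$. In that case $\sqrt m\,\|h\|_2/2\le\|Xh\|_2\le2\epsilon$. ∎

The change of behavior at $q=2/3$ is real.

**Proposition 1.** *For a fixed comb $\beta^*$ and $\epsilon=0$, program (1) recovers $\beta^*$ with probability at most $m\,d^{1/q-3/2}$.*

*Proof.* Let $\beta'$ be the projection of $\beta^*$ onto the row space of $X$. It is feasible, and $\mathbb E\|\beta'\|_2^2\le(m/d)\|\beta^*\|_2^2$. Also,
$$\|D\beta'\|_q^q\le(2d)^{1-q/2}\|\beta'\|_2^q,\qquad \|D\beta^*\|_q^q=(2\sqrt d)^{1-q/2}\|\beta^*\|_2^q.$$
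Recovery thus requires $\|\beta'\|_2^2\ge d^{1/2-1/q}\|\beta^*\|_2^2$. Apply Markov's inequality. ∎

**Remark 1.** The order $\log^2d$ is necessary for any decoder with the guarantee of Theorem 1. Applied at the midpoint of $Xz$ and $Xz'$, that guarantee forces $\|X(z-z')\|_2\ge\sqrt m\,d^{1/4}/4$ for distinct combs $z,z'$. With probability at least $1/2$, at least half of the combs satisfy $\|Xz\|_2\le2\sqrt m\,d^{1/4}$. Comparing volumes in $\mathbb R^m$ then gives $17^m\ge M/2$.

**Remark 2.** Theorem 1 can hold with $m$ much smaller than $k$. So the necessary condition $m\gtrsim qk\log(n/k)$, proved for $D=\mathrm{Id}$ in [11] and stated for analysis operators in [28], does not extend to this frame.

### 4.2 Range of Cosparsity

The two theorems can also be read at a fixed number of samples.

**Corollary 2.** *Fix $q<2/3$ and $\eta>0$, and let $C_q\log^2d\le m\le d^{1/2-\eta}$. With probability at least $1-e^{-m/32}$, noiseless $\ell_q$-analysis recovers every $\beta$ with*
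$$\|D\beta\|_0\le c_q\sqrt{md}/\log d .$$
*A data-independent regularizer of size $\exp(o(\log^2d))$ recovers a random comb with probability $o(1)$, although combs have the largest cosparsity of any nonzero vector.*

A larger convex program does recover these most cosparse vectors. The proof is the standard atomic-norm argument [8].

**Proposition 2.** *There is a polyhedral $f$ of size $\exp(O(\log^2d))$ with the following property. If $m\ge C\log^2d$, then (2) recovers any fixed $\beta^*$ with $\|D\beta^*\|_0=2\sqrt d$ with probability at least $1-e^{-m/32}$.*

*Proof.* Let $\mathcal A$ be the set of unit vectors with $\|Da\|_0=2\sqrt d$. By the equality case in Section 2, $|\mathcal A|\le8d\,2^{u^2}$, and $\langle a,a'\rangle\le1/2$ for distinct $a,a'\in\mathcal A$. Let $f$ be the gauge of $\mathrm{conv}\,\mathcal A$. Its descent cone at $a$ is generated by $\mathcal A-a$.

Put $\mu=\max_{a'\in\mathcal A}|\langle g,a'\rangle|$. Then $\langle g+4\mu a,\,a'-a\rangle\le0$ for all $a'\in\mathcal A$. So $\langle g,h\rangle\le4\mu$ for every unit vector $h$ in the descent cone. The set of these vectors has width at most $4\sqrt{2\log|\mathcal A|}$. Apply (F1). ∎

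Consequently, for fixed $0<\eta<1/2$, the least semidefinite size that recovers a random comb from $\lfloor d^{1/2-\eta}\rfloor$ samples with probability $1/2$ is $\exp(\Theta(\log^2d))$. The constants here depend on $\eta$.

## 5. The Lower Bound for Semidefinite Regularizers

A successful regularizer supplies positive semidefinite certificates, indexed by the points of the cube. We approximate these by a positive semidefinite polynomial of low degree. We then evaluate that polynomial at a multiple of a comb, where the certificate would have to be nearly nonnegative. This forces the descent cone to be large.

### 5.1 Approximation by Low-Degree Squares

The first lemma removes squares one at a time.

**Lemma 2.** *Let $p\ge1$ be an integer, $s\le2^p$ and $\theta=1/(2p^2)$. Let $A$ map $\{\pm1\}^d$ to positive semidefinite $s\times s$ matrices with $\operatorname{tr}A(x)\le1$. Then*
$$P_2A=\sum_jP_{t_j}\big[(P_\theta c_j)^2\big]+R,$$
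*where the sum is finite, $t_j\ge0$, the $c_j$ take symmetric matrix values, and*
$$\sum_j\|c_j\|_{L^2}^2\le2,\qquad\|R\|_{L^2}\le2^{-p/2}.$$

*Proof.* Put $\mu=\mathbb E\operatorname{tr}A$, and suppose $\mu>2^{-p}$. We show how to remove half of this mass.

For symmetric matrix-valued $F,G$, define
$$\mathcal E(F,G)=\frac14\sum_{i=1}^d\mathbb E\operatorname{tr}\big[(F(x)-F(x^{(i)}))(G(x)-G(x^{(i)}))\big],$$
where $x^{(i)}$ is $x$ with its $i$-th sign reversed. Then $\mathcal E(F,F)=\sum_\alpha|\alpha|\,\|\hat F_\alpha\|_F^2$.

Write $A_\tau=P_\tau A$ and $\Phi(\tau)=\mathbb E\operatorname{tr}(A_\tau\log A_\tau)$. For $\tau>0$, all the matrices $A_\tau(x)$ have the same range and are positive definite on it. Working on this range, we have $\Phi'(\tau)=-\mathcal E(A_\tau,\log A_\tau)$.

Let $V,W$ be positive definite, with eigenpairs $(a_i,e_i)$ and $(b_j,f_j)$. Then
$$\operatorname{tr}[(V-W)(\log V-\log W)]=\sum_{i,j}\langle e_i,f_j\rangle^2(a_i-b_j)(\log a_i-\log b_j)\ge4\operatorname{tr}\big[(\sqrt V-\sqrt W)^2\big],$$
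because $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$. This is a matrix Stroock–Varopoulos inequality; compare [23]. It gives
$$-\Phi'(\tau)\ge4\,\mathcal E(\sqrt{A_\tau},\sqrt{A_\tau}).$$

The eigenvalues of $A$ are at most one, so $\Phi(0)\le0$. Jensen's inequality gives $\Phi(\tau)\ge-\mu\log(s/\mu)\ge-2p\mu$. Integrating over $[0,1/p]$, we find $\tau\le1/p$ such that $c=\sqrt{A_\tau}$ satisfies
$$\mathcal E(c,c)\le p^2\mu/2,\qquad\|c\|_{L^2}^2=\mu.$$
Therefore
$$\|P_\theta c\|_{L^2}^2\ge\|c\|_{L^2}^2-2\theta\,\mathcal E(c,c)\ge\mu/2 .$$

Now set
$$A'=P_{\tau+\theta}A-(P_\theta c)^2=P_\theta(c^2)-(P_\theta c)^2.$$
At each point, $A'$ is the variance of a random symmetric matrix. Hence $A'\succeq0$. Also $\operatorname{tr}A'\le1$ and $\mathbb E\operatorname{tr}A'\le\mu/2$. We may thus repeat the construction with $A'$.

After at most $p$ rounds, the remainder has mean trace at most $2^{-p}$. Its eigenvalues are at most one, so its $L^2$ norm is at most $2^{-p/2}$. The masses $\|c_j\|_{L^2}^2$ sum to at most $2$. The total time used is at most $p(1/p+\theta)\le2$. Applying the semigroup for the remaining time gives the stated identity. ∎

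Further noise makes the degree small.

**Lemma 3.** *Let $A$ and $p$ be as in Lemma 2, let $1\le t\le p/2$ be an integer, and put*
$$\rho_0=\frac{2^{-p/(2t)}}{15p}.$$
*There is a multilinear polynomial $Q$ of degree at most $2t$, positive semidefinite on $[-1,1]^d$, such that*
$$\|T_{\rho_0}A-Q\|_{L^2}\le9\cdot2^{-p/2}.$$

*Proof.* Put $\zeta=2^{-p/(2t)}\le1/2$ and $r=\zeta/(2p)$. Consider one term $b=P_\theta c$ from Lemma 2.

For $x\in\{\pm1\}^d$, let $\xi$ have independent sign coordinates with mean $rx$. Expanding $b(\xi)$ in the orthogonal functions $\prod_{i\in\alpha}(\xi_i-rx_i)$ gives
$$T_r(b^2)(x)=\sum_\alpha G_\alpha(x)^2,\qquad G_\alpha(x)=(1-r^2)^{|\alpha|/2}\sum_{\alpha':\,\alpha'\cap\alpha=\emptyset}r^{|\alpha'|}\,\hat b_{\alpha\cup\alpha'}\,x^{\alpha'}.$$
Regard $G=(G_\alpha)_\alpha$ as one vector-valued function. Since $\binom ij e^{-2\theta i}\le(2\theta)^{-j}=p^{2j}$,
$$\|G^{=j}\|_{L^2}^2\le r^{2j}\sum_\alpha\binom{|\alpha|}je^{-2\theta|\alpha|}\|\hat c_\alpha\|_F^2\le(\zeta/2)^{2j}\|c\|_{L^2}^2 .$$
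By (F3), $\|G^{=j}\|_{L^4}\le\zeta^j\|c\|_{L^2}$. Summing geometric series,
$$\|G\|_{L^4},\ \|G^{\le t}\|_{L^4}\le2\|c\|_{L^2},\qquad\|G^{>t}\|_{L^4}\le\zeta^t\|c\|_{L^2}.$$

Let $Q_c=\sum_\alpha(G_\alpha^{\le t})^2$ on the cube. It is positive semidefinite and has degree at most $2t$. We have
$$G_\alpha^2-(G_\alpha^{\le t})^2=G_\alpha G_\alpha^{>t}+G_\alpha^{>t}G_\alpha^{\le t}.$$
The Cauchy–Schwarz inequality therefore gives
$$\|T_r(b^2)-Q_c\|_{L^2}\le4\zeta^t\|c\|_{L^2}^2 .$$

Apply $T_r$ to the identity in Lemma 2. The polynomial $\sum_jP_{t_j}Q_{c_j}$ approximates $T_{re^{-2}}A$ with error at most
$$8\zeta^t+2^{-p/2}=9\cdot2^{-p/2}.$$
Since $\rho_0\le re^{-2}$, one more noise operator gives $Q$. The values of a multilinear polynomial on $[-1,1]^d$ are convex combinations of its values at the vertices. So $Q$ is positive semidefinite there. ∎

### 5.2 A Criterion for Large Descent Cones

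**Definition 2.** A random vector $Z\in[-1,1]^d$ is *$(t,\gamma,\Gamma)$-dominated*, where $0<\gamma\le1$, if
$$\mathbb E\,\varphi(\gamma Z)^2\le\Gamma\|\varphi\|_{L^2}^2$$
for every real multilinear polynomial $\varphi$ of degree at most $2t$.

The same inequality then holds for vector-valued $\varphi$. Conditioning $Z$ on an event of probability at least $\eta$ replaces $\Gamma$ by $\Gamma/\eta$.

**Theorem 3.** *Let $Z$ be finitely supported and $(t,\gamma,\Gamma)$-dominated. Suppose that, for some $N\ge1$ and $\beta^*\in\mathbb R^d$,*
$$\|Z\|_2^2=N,\qquad\|\beta^*\|_2^2\le N,\qquad\langle Z,\beta^*\rangle\le N/2\quad\text{always}.$$
*Let $K$ have semidefinite size at most $s$ and contain $\beta^*$ and the support of $Z$. Let $p\ge\max\{2t,\,2\log_2(576sd)\}$ be an integer, and put $\rho=\gamma\rho_0$, with $\rho_0$ as in Lemma 3. Then*
$$\delta\big(\mathrm{cone}(K-\beta^*)\big)\ge\frac{\rho^2N}{101\,\Gamma}-1.$$

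*Proof.* Write $\delta$ for the left side and $\Pi$ for the projection onto the closure of the cone. For $x\in\{\pm1\}^d$, put $v(x)=x-\Pi(x)$. This vector lies in the polar cone and has norm at most $\sqrt d$. Thus $\beta^*$ maximizes $\langle v(x),\cdot\rangle$ over $K$.

The function $\|\Pi(\cdot)\|_2^2$ is convex and homogeneous of degree two. Conditioning $g$ on its signs and applying Jensen's inequality gives
$$\|\Pi\|_{L^2}^2\le\tfrac\pi2\,\delta. \tag{3}$$

*Factorization.* We use the standard duality argument [14, 27]. In Definition 1, restrict the variables to the affine hull of the feasible set. Restrict $\mathcal M$ to the range of its value at a relative interior point. The resulting program is strictly feasible, so its dual optimum is attained. We obtain positive semidefinite matrices $A(x)$ and $Y(z)$, of size at most $s$, such that
$$\langle v(x),\beta^*-z\rangle=\operatorname{tr}\big(A(x)Y(z)\big) \tag{4}$$
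for all $x\in\{\pm1\}^d$ and all $z$ in the support of $Z$. Here $Y(z)$ is the value of $\mathcal M$ at a feasible lift of $z$.

Restrict further to the range of $\mathbb EY(Z)$, and apply a congruence so that $\mathbb EY(Z)=\mathrm{Id}$. If this range is zero, all matrix terms below vanish. Averaging (4) over $Z$ gives
$$\operatorname{tr}A(x)\le\sqrt d\cdot2\sqrt N\le2d .$$

*Approximation.* Lemma 3, applied to $A/(2d)$, yields
$$(T_{\rho_0}A)^{\le2t}=Q+\Delta,\qquad\|\Delta\|_{L^2}\le18d\,2^{-p/2}.$$
Here $Q\succeq0$ on $[-1,1]^d$, and $\Delta$ has degree at most $2t$. Put $\Psi=(T_{\rho_0}\Pi)^{\le2t}$.

Fix $z$. Apply $T_{\rho_0}$ to (4) in the variable $x$, truncate at degree $2t$, and evaluate at $x=\gamma z$. Since $\operatorname{tr}(Q(\gamma z)Y(z))\ge0$, we get
$$\langle\rho z-\Psi(\gamma z),\ \beta^*-z\rangle\ge-\|\Delta(\gamma z)\|_F\,\operatorname{tr}Y(z). \tag{5}$$

*Choice of $z$.* We use domination, (3), and $\mathbb E\operatorname{tr}Y(Z)\le s$. By Markov's inequality, each of the following fails with probability at most $1/4$:
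$$\|\Psi(\gamma Z)\|_2\le\sqrt{2\pi\Gamma\delta},\qquad\|\Delta(\gamma Z)\|_F\le36\sqrt\Gamma\,d\,2^{-p/2},\qquad\operatorname{tr}Y(Z)\le4s .$$
Choose $z$ satisfying all three. Since $\langle z,z-\beta^*\rangle\ge N/2$ and $\|z-\beta^*\|_2\le2\sqrt N$, inequality (5) gives
$$\frac{\rho N}2\le2\sqrt{2\pi\Gamma N\delta}+144\sqrt\Gamma\,sd\,2^{-p/2}\le2\sqrt{2\pi\Gamma N\delta}+\frac{\sqrt\Gamma}4 .$$
Hence $\rho\sqrt{N/\Gamma}\le\sqrt{32\pi\delta}+1/2$. By Cauchy–Schwarz, the square of the right side is at most $101(\delta+1)$. ∎

### 5.3 Application to Combs

**Lemma 4.** *For every integer $t\ge1$, a uniformly random comb $Z=1_S$ is $(t,\,2^{-t/2-1},\,5)$-dominated.*

*Proof.* Let $S'$ be an independent copy of $S$, and put $W=\dim(S\cap S')$. The space $S$ has at most $4\cdot2^{i(u-i)}$ subspaces of dimension $i$. Each lies in $S'$ with probability at most $2^{-ui}$. So $\mathbb P(W\ge i)\le4\cdot2^{-i^2}$. For integers $j\ge0$, it follows that
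$$\mathbb E\,2^{jW}\le4\cdot2^{j^2/4}\sum_{i\in\mathbb Z}2^{-(i-j/2)^2}\le9\cdot2^{j^2/4}.$$

Put $\gamma_1=2^{-t/2}$. Given $Z$, let $\xi$ have independent sign coordinates with mean $\gamma_1Z$. Let $L$ be the density of $\xi$ with respect to the uniform measure. Then $\hat L_\alpha=\gamma_1^{|\alpha|}\,\mathbb P(\alpha\subset S)$, and
$$\|L^{\le4t}\|_{L^2}^2=\sum_{j\le4t}2^{-tj}\,\mathbb E\binom{2^W}j\le9\sum_{j\le4t}\frac{2^{j^2/4-tj}}{j!}\le9e<25 .$$

Let $\varphi$ have degree at most $2t$, and put $\psi=T_{1/2}\varphi$. Then $\varphi(\gamma_1Z/2)=\mathbb E[\psi(\xi)\mid Z]$. The function $\psi^2$ has degree at most $4t$. Jensen's inequality and (F3) give
$$\mathbb E\,\varphi(\gamma_1Z/2)^2\le\mathbb E\,\psi(\xi)^2\le\|L^{\le4t}\|_{L^2}\|\psi\|_{L^4}^2\le5\|\varphi\|_{L^2}^2 .\qquad∎$$

*Proof of Theorem 2.* Put
$$\Lambda=\sqrt d\,\exp\!\big(-C\sqrt{\log(sd)}\big),\qquad\eta=\frac m{3\Lambda},$$
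where $C$ is large. We may assume $m\le\Lambda\le\sqrt d/3$, since otherwise the claimed bound exceeds one.

List the combs as $z_1,\dots,z_M$ in nondecreasing order of $f$. Fix $\beta^*=z_{i+1}$ with $i\ge\eta M$. If $f(\beta^*)=+\infty$, then $\beta^*$ is not the unique minimizer, because $\mathrm{Null}(X)\ne\{0\}$.

Otherwise let $K=\{\beta:f(\beta)\le f(\beta^*)\}$. This is a slice of the epigraph, so it has size at most $s$. It contains $z_1,\dots,z_i$. Let $Z$ be uniform on these $i$ combs. By Lemma 4, it is $(t,2^{-t/2-1},5/\eta)$-dominated for every $t$.

Apply Theorem 3 with
$$N=\sqrt d,\qquad p=\lceil2\log_2(576sd)\rceil,\qquad t=\lceil\sqrt p\,\rceil .$$
Then $\rho\ge2^{-\sqrt p}/(43p)$. For an absolute constant $C_0$, the cone $\mathcal C=\mathrm{cone}(K-\beta^*)$ therefore satisfies
$$\delta(\mathcal C)\ge\frac{\eta\rho^2\sqrt d}{505}-1\ge m\exp\!\big((C-C_0)\sqrt{\log(sd)}\big)-1 .$$
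For $C$ large enough, this is at least $\max\{2m,\,48\log(12d)\}$.

If $\mathcal C$ contains a nonzero vector of $\mathrm{Null}(X)$, then $K$ contains a feasible point other than $\beta^*$, and recovery fails. By (F2), this $\beta^*$ is recovered with probability at most $1/(3d)\le\eta$.

The combs with $i<\eta M$ form a fraction at most $\eta+1/M$ of all combs. This is at most $2\eta$, because $M\ge\sqrt d\ge3\Lambda$. The total success probability is at most $3\eta=m/\Lambda$. ∎

## 6. Conclusion

For the spike–Walsh frame at sparsity $2\sqrt d$, global $\ell_q$-analysis minimization with any fixed $q<1$ needs polynomially fewer Gaussian samples than every data-independent regularizer of polynomial semidefinite size. For $q<2/3$, the comparison is $\log^2d$ against $d^{1/2-o(1)}$. A semidefinite regularizer can close the gap only at size $\exp(\Theta(\log^2d))$.

Two questions remain open. The first is whether the lower bound extends to regularizers that depend on $X$. The second is whether any polynomial-time method, including iterative reweighting, recovers these signals stably from $d^{1/2-\eta}$ Gaussian samples for some $\eta>0$.
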